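# The objective behind iterative learning from positive and unlabeled examples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Zheng, Shen, and Wang (2022) detect a novel class by repeatedly relabeling the unlabeled instances and refitting a large-margin classifier, with class weights inversely proportional to the current class sizes. Because the weights move with the labels, it is unclear what this iteration optimizes. We answer this question for linear ψ-learning with a small penalty $\lambda$, for general smooth densities and an unlimited number of passes over one sample. The iterates follow a differential equation that descends $\gamma M+2(1-\gamma)Q-\log Q$, where $\gamma$ is the labeled fraction, $M$ is the fraction of positives declared novel, and $Q$ is the fraction of the population declared novel. For moderate $\gamma$, about half of the population is therefore declared novel, even when no novel class exists. We identify the limit exactly in single-index models, and find the weight that turns the objective into the classification error. When $\gamma\to0$, a slower gradient flow appears on the hyperplanes that bisect the population. It is driven by the labels if $\gamma\gg\lambda^{1/3}$, and by low-density separation if $\gamma\ll\lambda^{1/3}$.

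*Key words and phrases:* Class weights, Low-density separation, ψ-learning, PU learning, Scaling limit, Self-training.

## 1 Introduction

In learning from positive and unlabeled (PU) examples, one class is never labeled and has to be found inside the unlabeled sample. The biased support vector machine (Liu et al., 2003) treats every unlabeled instance as negative. Liu et al. (2022) use such a fit as a starting point. They relabel the unlabeled instances with the current classifier, weight each class by the reciprocal of its new size, and refit. This method needs no class prior and performs well in their experiments. Its distinctive feature is that the labels determine the weights, which in turn determine the next labels. We ask where this feedback leads.

The theory in Liu et al. (2022) leaves the question open. Their cost decreases because the procedure is halted as soon as a relabeling increases it. Their convergence rate presupposes a consistent initial classifier, and their probability bound grows with the number of iterations.

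Work on other self-training schemes is of two main kinds. The first describes the iterates under a structured model. Examples include Gaussian mixtures (Oymak and Gulcu, 2020), balanced mixtures of rotationally symmetric laws (Frei et al., 2022), models with Gaussian spurious features (Chen et al., 2020), and PU learning with truncated Gaussian covariates (Gong et al., 2018). Closest to our approach, Takahashi (2022) obtains a differential equation in the limit of weak regularization. That derivation uses the nonrigorous replica method, and concerns spherical Gaussian mixtures, soft labels, and a fresh sample in each round. The second kind is distribution-free, but does not locate the iterates. For example, Kumar, Ma, and Liang (2020) study the same loss as we do, and bound the error by a quantity that grows linearly in the number of rounds when the distribution is fixed.

We determine the dynamics of the rebalanced iteration without a parametric model, with the same sample reused in every round, and over an infinite horizon. There are three main findings.

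1. Each refit moves the hyperplane by $O(\lambda^{1/3})$, and these moves descend an explicit objective that is not the classification error. Its critical points declare a fraction of the population novel that depends only weakly on the true fraction.
2. Every rule for updating the weights has such an objective. One particular constant weight yields the classification error.
3. When labels are scarce, the iteration first bisects the population. It then trades the error on the positives against the density on the hyperplane, with a transition when the labeled fraction is of order $\lambda^{1/3}$.

The density on a hyperplane was proposed as a criterion by Ben-David et al. (2009) and Pavlidis, Hofmeyr, and Tasoulis (2016), and balance constraints are commonly imposed in low-density separation (Chapelle and Zien, 2005). Here both arise from an algorithm that states neither. Our proofs borrow the idea of reading repeated minimization as a time discretization (Almgren, Taylor, and Wang, 1993), and the use of Sard's theorem for perturbed flows (Benaïm, 1999).

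Section 2 describes the iteration and its objective. Section 3 gives the limit theory. Section 4 treats the choice of weights, and Section 5 treats scarce labels. Section 6 works out an example, and Section 7 discusses the scope of the results. The proofs are in the appendix.

## 2 Methodology

### 2.1 The Rebalanced Iteration

Let $X\in\mathbb R^d$, with $d\ge2$ fixed, have law $P$ and density $p$. Let $Y\in\{1,-1\}$, with $\pi=\Pr(Y=1)\in(0,1]$. Given $Y=1$, $X$ has law $P_+$ and density $p_+$. Then $\eta(x)=\Pr(Y=1\mid X=x)=\pi p_+(x)/p(x)$, and so $p_+\le p/\pi$. We observe $n_l\ge1$ positive instances and $n_u$ unlabeled ones. Put $n=n_l+n_u$ and $\gamma_n=n_l/n$.

Let $\psi(z)=\min\{1,(1-z)_+\}$ be the loss of Shen et al. (2003). For a labeling $\mathbf y$ with class sizes $n_+$ and $n_-$, and for $f(x)=b_0+b^Tx$, define

$$S(f,\mathbf y)=\frac1{n_+}\Big\{\sum_{y_i=1}\psi(f(x_i))+w_n\Big(\frac{n_-}{n}\Big)\sum_{y_i=-1}\psi(-f(x_i))\Big\}+\frac\lambda2|b|^2. \tag{2.1}$$

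The *balanced rule* $w_n(\nu)=(1-\nu)/\nu$ gives the two sums the weights $1/n_+$ and $1/n_-$. Then (2.1) is the cost (2.2) of Liu et al. (2022), divided by their tuning parameter $C=1/\lambda$.

We identify a classifier with the half-space $H=\{x:\theta^Tx\le t\}$ that it declares novel, and write $H=(\theta,t)\in\mathcal H=S^{d-1}\times\mathbb R$. Distances in $\mathcal H$ are Euclidean.

**Algorithm 1**

*Step 1 (Initialization):* Choose $H_0$, possibly from the data. The *default start* is $\{f_0\le0\}$, where $f_0$ minimizes the balanced cost with all unlabeled instances labeled $-1$.

*Step 2 (Iteration):* For $k=0,1,\ldots$, let $\mathbf y^k$ equal $-1$ on the unlabeled instances in $H_k$, and $1$ on all other instances. Let $f_{k+1}$ be any global minimizer of $S(\cdot,\mathbf y^k)$, and set $H_{k+1}=\{f_{k+1}\le0\}$.

We study the whole sequence $(H_k)$, and return to stopping rules in Section 3.2.

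### 2.2 The Objective

Define
$$Q(H)=P(H),\qquad M(H)=P_+(H),\qquad D(H)=\int_{\partial H}p,$$
where integrals over $\partial H$ use surface measure. The classification error is
$$\mathrm{Err}(H)=2\pi M(H)-Q(H)+1-\pi,$$
and it is at least $|Q(H)-(1-\pi)|$.

We identify a tangent vector $(\dot\theta,\dot t)$ at $H$, where $\dot\theta\perp\theta$, with the affine function $u(x)=\dot t-\dot\theta^Tx$. On $\partial H$, this function is the outward velocity of the boundary. We have

$$dQ(u)=\int_{\partial H}pu,\qquad dM(u)=\int_{\partial H}p_+u,\qquad dD(u)=\int_{\partial H}(\theta^T\nabla p)\,u. \tag{2.2}$$

The last identity follows from $D=\int_H\theta^T\nabla p$ and $\int_H\dot\theta^T\nabla p=0$.

Suppose that $\gamma_n\to\gamma$ and $w_n\to w$. We associate with the rule $w$ the objective

$$E(H)=\gamma M(H)+W(Q(H)),\qquad W'(q)=(1-\gamma)\{1-w((1-\gamma)q)\}, \tag{2.3}$$

and the open set
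$$\Omega=\{H:(1-\gamma)\,w((1-\gamma)Q(H))>\gamma/\pi\}.$$
On $\Omega$, the pseudo-negative instances outweigh the labeled positives that lie among them. For the balanced rule, $W(q)=2(1-\gamma)q-\log q$, so that

$$E=\gamma M+2(1-\gamma)Q-\log Q,\qquad \Omega=\{Q<q_{\max}\},\quad q_{\max}=\frac1{1-\gamma+\gamma/\pi}. \tag{2.4}$$

A single refit will be described by the following convex problem. Let $\Psi(v)=\int_{-v}^\infty\psi$. It equals $0$ for $v\le-1$, $(1+v)^2/2$ for $-1\le v\le0$, and $v+1/2$ for $v\ge0$. For a tangent vector $u$ and $r>0$, put

$$G_H(u,r)=\int_{\partial H}\Big[\gamma p_+\Big(u+\frac r2\Big)+(1-\gamma)\,p\,r\Big\{\Psi\Big(\frac ur\Big)+w\Psi\Big(-\frac ur\Big)\Big\}\Big]+\frac{a}{2r^2}, \tag{2.5}$$

where $w=w((1-\gamma)Q(H))$ and $a=1-(1-\gamma)Q(H)$.

## 3 Statistical Learning Theory

### 3.1 Theory

Throughout, $h=\lambda^{1/3}$.

**Assumption A1:** (Distribution) All instances are independent. The labeled ones have law $P_+$, and the unlabeled ones have law $P$.

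**Assumption A2:** (Smoothness) The density $p$ is positive. Both $p$ and $p_+$ are infinitely differentiable, and they and their derivatives decay faster than any power of $|x|$.

**Assumption A3:** (Tuning) As $n\to\infty$, $\gamma_n\to\gamma\in[0,1)$, $h\to0$, and $nh/\log n\to\infty$. Moreover, $w_n\to w$ locally uniformly on $(0,1)$, where $w$ is smooth and positive.

Assumption A2 covers Gaussian mixtures, and any bounded covariates observed with Gaussian noise. In Assumption A3, $nh$ is the order of the number of instances inside the margin.

**Theorem 1.** *(Limiting dynamics) Under Assumptions A1–A3, $G_H$ has a unique minimizer $(V(H),r(H))$ for each $H\in\Omega$, and this minimizer is locally Lipschitz in $H$. Moreover, the following hold.*

*(a) $V=0$ where $dE=0$, and $dE(V)<0$ elsewhere in $\Omega$.*

*(b) One application of Step 2 takes $H$ to $H+hV(H)+o_P(h)$, with $1/|b|=hr(H)+o_P(h)$. The remainders are uniform over $H$ in compact subsets of $\Omega$ and over the choice of minimizer.*

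*(c) If $H(s)$ solves $\dot H=V(H)$ in $\Omega$ for $0\le s\le T$, and $H_0\to H(0)$ in probability, then $\max_{k\le T/h}|H_k-H(kh)|=o_P(1)$.*

Thus, a change of order one takes at least of order $\lambda^{-1/3}$ refits. A related sluggishness of alternating support vector machines was observed by Zhang, Tsang, and Kwok (2009).

To follow the balanced iteration for all time, we need it to remain in $\Omega$.

**Assumption A4:** (Start) With probability tending to one, $Q(H_0)\in[q_-,q_+]$, where $q_->0$,
$$\frac1{2(1-\gamma)}\le q_+<q_{\max},\qquad\text{and}\qquad W(q_+)+\gamma<W(q_{\max}).$$

If $\gamma=0$, this says only that $Q(H_0)$ is bounded away from zero and one. If $\gamma=0.1$ and $\pi\ge1/2$, one may take $q_+=0.7$.

**Theorem 2.** *(Long-run behavior) Consider the balanced rule under Assumptions A1–A4, and let $\mathcal Z$ be the set of critical points of the objective in (2.4). Then*
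$$\sup_{k\le l}\{E(H_l)-E(H_k)\}=o_P(1).$$
*For each $\varepsilon>0$, there is a constant $T$ such that, with probability tending to one, all but at most $T/h$ terms of the infinite sequence $(H_k)$ lie within $\varepsilon$ of $\mathcal Z$. Every $H\in\mathcal Z$ satisfies*

$$\frac1{2(1-\gamma)+\gamma/\pi}\le Q(H)\le\frac1{2(1-\gamma)}. \tag{3.1}$$

In particular, any fixed point or cycle that the algorithm reaches is close to $\mathcal Z$. For $\gamma=0.1$ and any $\pi\ge1/2$, the fraction declared novel ends up between $0.50$ and $0.56$, up to a vanishing error. This includes $\pi=1$, where there is nothing to detect.

### 3.2 The Exact Limit in Single-Index Models

We say that the iterates *settle at $H^*$ in time $t_n$* if, for each $\varepsilon>0$, there is a constant $T$ with
$$\Pr\Big(\sup_{k\ge Tt_n}|H_k-H^*|>\varepsilon\Big)\to0.$$

**Assumption A5:** (Single index) $\eta(x)=g(\beta^Tx)$, for a unit vector $\beta$ and a strictly increasing function $g$.

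The marginal density is still subject only to Assumption A2.

**Theorem 3.** *Consider the balanced rule with the default start, under Assumptions A1–A3 and A5. Suppose that $0<\gamma<\pi(1-\gamma)$ and $P(\eta\le\pi)<q_{\max}$. Then $H_0\to\{\eta\le\pi\}$ in probability, and the iterates settle at $H^*=\{\eta\le c^*\}$ in time $1/h$, where $c^*$ is the unique solution of*

$$\frac{\gamma c}{\pi}+2(1-\gamma)=\frac1{P(\eta\le c)}. \tag{3.2}$$

*Uniformly in $k$, $H_k$ is within $o_P(1)$ of a set $\{\eta\le c\}$ with $c$ between $\pi$ and $c^*$.*

The condition $\gamma<\pi(1-\gamma)$ says that there are fewer labeled positives than unlabeled ones. The limit is the Bayes rule only if $c=1/2$ happens to solve (3.2). This fails even in the symmetric case $\pi=P(\eta\le1/2)=1/2$, where the two sides equal $2-\gamma$ and $2$. In that case, the initial classifier is consistent and the limit is not. If $1/2$ is not between $\pi$ and $c^*$, then no stopping rule gives a consistent classifier.

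**Remark.** Liu et al. (2022) also stop when the relative change in $S(f_k,\mathbf y^k)$ falls below a tolerance. In the setting of Theorem 3, Theorem 1(b) shows that $S(f_1,\mathbf y^1)$ and $S(f_2,\mathbf y^2)$ have the same positive limit, namely $\gamma M/\{1-(1-\gamma)Q\}$ evaluated at $\{\eta\le\pi\}$. With probability tending to one, a fixed tolerance therefore halts the procedure by the second refit. Its output then has the same limit as the initial classifier.

## 4 Choosing the Weights

Formula (2.3) can be inverted, to obtain the weight rule from the desired objective.

**Theorem 4.** *Suppose that Assumptions A1–A3 hold with $\gamma>0$.*

*(a) For the constant rule*

$$w_n\equiv1+\frac{n_l}{2\pi n_u}, \tag{4.1}$$

*the objective is $E=\frac{\gamma}{2\pi}\mathrm{Err}$, up to an additive constant. If $\gamma<2\pi(1-\gamma)$, then $\Omega=\mathcal H$.*

*(b) Suppose also that Assumption A5 holds and that $g$ takes the value $1/2$. The Bayes rule $H_B=\{\eta\le1/2\}$ is a critical point of the objective of a rule $w$ if and only if*
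$$w((1-\gamma)Q(H_B))=1+\frac{\gamma}{2\pi(1-\gamma)}.$$
*If $\gamma<2\pi(1-\gamma)$, the iterates of (4.1) from the default start settle at $H_B$ in time $1/h$.*

Consistent PU learning with a known prior is already available (du Plessis, Niu, and Sugiyama, 2014). What Theorem 4 adds is that the weight in the iteration is forced. The correct weight does not depend on the pseudo-class sizes, and it is close to one whenever $n_l\ll\pi n_u$, however rare the novel class is.

## 5 Learning with Few Labeled Instances

If $\gamma=0$, the balanced objective is $2Q-\log Q$. It is minimized by every member of
$$\mathcal B=\{H:Q(H)=1/2\}.$$
This manifold of *bisectors* contains exactly one half-space for each normal $\theta$. The choice among them is made at the next order.

Let $\operatorname{grad}$ denote the gradient for the inner product $\langle u,v\rangle_H=\int_{\partial H}puv$, and let $\operatorname{grad}_{\mathcal B}$ denote the gradient of a restriction to $\mathcal B$.

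**Theorem 5.** *Consider the balanced rule under Assumptions A1–A4, with $\gamma=0$. Put $\delta=\gamma_n+h$, and suppose that $\gamma_n/\delta\to\tau\in[0,1]$ and $nh\delta^2/\log n\to\infty$. Define*

$$F=\tau M+(1-\tau)\,3\cdot2^{-4/3}D^{2/3}. \tag{5.1}$$

*(a) There are integers $k_n=O(h^{-1}\log\delta^{-1})$ such that $\sup_{k\ge k_n}|Q(H_k)-1/2|=O_P(\delta)$, and the normals satisfy $\theta_{k_n}-\theta_0=o_P(1)$.*

*(b) For each $\varepsilon>0$, there is a constant $T$ such that, with probability tending to one, all but at most $T/(h\delta)$ iterates lie within $\varepsilon$ of the critical set of $F|_{\mathcal B}$.*

*(c) Suppose that $\theta_0$ converges in probability to the normal of $B(0)\in\mathcal B$, and let $B(s)$ solve*
$$\dot B=-(2D)^{-1/3}\operatorname{grad}_{\mathcal B}F.$$
*Then $H_{\lfloor s/(h\delta)\rfloor}\to B(s)$ in probability, for each $s>0$. If $B(s)$ tends to a strict local minimizer of $F|_{\mathcal B}$, the iterates settle there in time $1/(h\delta)$.*

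The sample size condition holds whenever $n\lambda/\log n\to\infty$. If $n_l/n\gg\lambda^{1/3}$, the iteration seeks a bisector with a small classification error. If $n_l/n\ll\lambda^{1/3}$, the labels disappear from the limiting flow, and it seeks a bisector of low density. The second case can occur with many labels, for example with $\lambda=n^{-1/2}$ and $n_l\asymp n^{4/5}$.

## 6 A Theoretical Example

Given $Y=y$, let $X_1\sim N(y\mu,1)$ and $X_2\sim N(0,\sigma^2)$ be independent, with $\mu>0$. Assumptions A2 and A5 hold for $\pi<1$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. We use the balanced rule.

First, let $\mu=1$, $\pi=0.9$, and $\gamma=0.1$. Theorem 3 applies. The default start has limiting error $\Phi(-1)\approx0.16$. By (3.1), the limit of the iteration has $Q>0.52$, and hence an error above $0.42$. With the weight (4.1), the limiting error is the Bayes error, about $0.07$.

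Next, let $\pi=1/2$, in the setting of Theorem 5(c). The bisectors are bounded by lines through the origin. With $z=\mu\theta_1/(\theta_1^2+\sigma^2\theta_2^2)^{1/2}$, where $\theta_1$ and $\theta_2$ here denote the coordinates of $\theta$,
$$\mathrm{Err}=M=\Phi(-z),\qquad D=\phi(z)\{\sigma^{-2}+(1-\sigma^{-2})z^2/\mu^2\}^{1/2}.$$
The Bayes rule is $z=\mu$, and $z$ is a local coordinate on $\mathcal B$ wherever $|z|<\mu$.

If $\sigma=1$, both $M$ and $D$ have negative derivatives on $(0,\mu]$. For every $\tau$, the iterates then settle at the Bayes rule from any initial direction with $z>0$, even when $n_l=1$. This is the model of the first example of Wang and Shen (2007), on which Liu et al. (2022) report gains from iterating.

If instead $\mu^2+\sigma^{-2}<1$, then
$$\frac{d\log D}{dz}=z\Big\{\frac{1-\sigma^{-2}}{\mu^2\sigma^{-2}+(1-\sigma^{-2})z^2}-1\Big\}>0\qquad(0<z\le\mu).$$
Fix any initial direction with $0<z<\mu$. For $\tau=1$, the iterates settle at the Bayes rule. For $\tau=0$, they settle at $z=0$, where the error is $1/2$. Between these extremes,
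$$\frac{dF}{dz}\Big|_{z=\mu}=\phi(\mu)\{(1-\tau)c_0-\tau\},\qquad c_0=\frac{1-\sigma^{-2}-\mu^2}{\mu\{2\phi(\mu)\}^{1/3}}.$$
Hence the Bayes rule attracts the flow if $\lim n_l/(n\lambda^{1/3})>c_0$, and repels it if this limit is less than $c_0$. By Theorem 3, the limit is also not the Bayes rule when $0<\gamma<1/3$. Thus the iteration can fail with too many labels as well as with too few.

## 7 Discussion

Rebalancing by pseudo-class sizes is meant to compensate for unequal classes. When iterated, it instead pushes the predicted classes toward equal size. This helps when the true classes are nearly balanced, and it can be very harmful otherwise. The size of the detected class should not be taken as evidence that a novel class exists.

Our results are asymptotic, and concern linear classifiers in fixed dimension with a positive density. Like the theory of Liu et al. (2022), they apply to global minimizers of the ψ-cost, whereas difference convex programming may return local ones. We make no claim outside $\Omega$, or for the hinge loss. In those cases, the labeled positives can move the hyperplane far in one step, and our localization argument does not apply.

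## Appendix

### A. Proofs

The positive constants $c$ and $C$ may change from line to line. They may depend on a given compact set $\mathcal K\subset\mathcal H$, but not on $n$. Write $s_H(x)=\theta^Tx-t$ and $\xi=(\log n)/n$. For a tangent vector, $\|u\|^2=|\dot\theta|^2+\dot t^2$. Let $\mathbb P_l$ and $\mathbb P_u$ be the empirical measures of the two samples.

Let $\mathcal G$ consist of all functions $\psi(f)1_A-\psi(f')1_{A'}$, where $f$ and $f'$ are affine, and each of $A$ and $A'$ is a half-space or $\mathbb R^d$.

**Lemma 1.** *With probability tending to one, for all $\varphi\in\mathcal G$,*

$$\gamma_n|(\mathbb P_l-P_+)\varphi|+|(\mathbb P_u-P)\varphi|\le C\{(\xi P\varphi^2)^{1/2}+\xi\}. \tag{A.1}$$

**Proof of Lemma 1:** We use the following consequence of Giné and Guillou (2001, Proposition 2.1) and Bousquet (2002). Consider a measurable class of functions bounded by one, whose $L_2$ covering numbers are at most $(A/\varepsilon)^v$ under every probability measure. If its second moments are at most $\sigma^2\le1$, then for $N$ i.i.d. observations, with probability at least $1-e^{-x}$,
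$$\sup_\varphi\Big|\sum_{i\le N}\{\varphi(X_i)-\mathbb E\varphi(X_i)\}\Big|\le C_{A,v}\{\sigma(NL)^{1/2}+L\},\qquad L=x+\log(2/\sigma).$$
The class $\mathcal G$ has such covering numbers, because it is formed from bounded VC-subgraph classes by products and a difference. Apply the inequality to each sample, with $x=\log n$, over the subclasses with second moments at most $2^{-j}$, for $0\le j\le\lceil\log_2n\rceil$. A union bound and $P_+\varphi^2\le P\varphi^2/\pi$ give (A.1). ∎

From now on, we work on the event (A.1), intersected with the events describing $H_0$. The remaining arguments are deterministic. This is why the sample can be reused without limit.

**Lemma 2.** *For $H\in\mathcal K$, $H'\in\mathcal H$, and $s>0$,*
$$c\min(1,s)\le P(|s_H|\le s)\le Cs,\qquad P(H\triangle H')\ge c\min(1,|H-H'|).$$

**Proof of Lemma 2:** The density of $\theta^TX$ is $D(\theta,\cdot)$, and $D$ is positive, continuous, and bounded. This gives the first claim.

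If the second fails, there are $H_j\to H$ and $H_j'$ with $P(H_j\triangle H_j')/\min(1,|H_j-H_j'|)\to0$. Because $p>0$, this forces $H_j'\to H$. Along a subsequence, $(H_j'-H_j)/|H_j'-H_j|$ tends to a unit tangent vector $u$. The ratio then tends to $\int_{\partial H}p|u|>0$, a contradiction. ∎

**Lemma 3.** *Let $F$ be a smooth function on a submanifold of Euclidean space, with critical set $Z$. Let $V$ be a locally Lipschitz vector field with $dF(V)<0$ off $Z$. Let $\alpha=\alpha_n\to0$, and suppose that $x_{k+1}=x_k+\alpha V(x_k)+o(\alpha)$, uniformly for $x_k$ in compact sets. Then the following hold.*

*(i) If the solutions $x(s)$ of $\dot x=V(x)$ from $x_0$ stay in a fixed compact set for $s\le T$, then $\max_{k\le T/\alpha}|x_k-x(k\alpha)|\to0$.*

*(ii) Before the first exit from a compact set $K$, $F(x_l)\le F(x_k)+o(1)$, uniformly in $k\le l$.*

*(iii) Before that exit, only $O(1/\alpha)$ terms are farther than a given $\varepsilon>0$ from $Z$.*

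*(iv) If $x_0$ tends to a point whose solution converges to a strict local minimizer $x^*$ of $F$, then the sequence settles at $x^*$ in time $1/\alpha$.*

**Proof of Lemma 3:** Part (i) is the usual Gronwall estimate for Euler's method.

By Sard's theorem, the compact set $F(Z\cap K)$ has measure zero. Given $\kappa>0$, cover it by an open set $O$ of measure less than $\kappa$, and put $\chi(y)=\int_0^y1\{s\notin O\}\,ds$. Choose $\omega>0$ so that $O$ contains the $2\omega$-neighborhood of $F(Z\cap K)$. Let $n$ be large. If $F(x_k)$ is within $\omega$ of $F(Z\cap K)$, then $\chi(F(x_{k+1}))=\chi(F(x_k))$. Otherwise, $x_k$ lies in a fixed compact set disjoint from $Z$, and $F(x_{k+1})<F(x_k)$. Hence $\chi(F(x_k))$ is nonincreasing. Because $\chi(y)-\chi(y')\ge y-y'-\kappa$ for $y\ge y'$, part (ii) follows.

A term farther than $\varepsilon$ from $Z$ starts a block of $\lfloor c/\alpha\rfloor$ steps that stay farther than $\varepsilon/2$, unless the exit occurs first. Over this block, $F$ drops by at least some $c_1>0$, which depends only on $\varepsilon$ and $K$. With $\kappa=c_1/2$, the bounded nonincreasing sequence $\chi(F(x_k))$ drops by at least $c_1/2$. The number of disjoint blocks is therefore bounded, which proves (iii).

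For (iv), take $\varepsilon$ so small that $F\ge F(x^*)+2c_2$ on $\{\varepsilon/2\le|x-x^*|\le\varepsilon\}$, for some $c_2>0$. By (i), at some time $\lfloor T/\alpha\rfloor$ the sequence is within $\varepsilon/2$ of $x^*$ and has $F<F(x^*)+c_2$. By (ii), it never crosses this shell afterward. ∎

**Proof of Theorem 1:** We first study $G_H$, and then show that it is the limit of the rescaled cost.

*Existence.* The function $G_H$ is convex, because $r\Psi(\pm u/r)$ is the perspective of a convex function. We have $v+1/2\ge-\Psi(-v)$ and $\Psi(v)+\Psi(-v)\ge|v|+1/2$. Together with $p_+\le p/\pi$ and the definition of $\Omega$, these give
$$G_H(u,r)\ge c\int_{\partial H}p\,(|u|+r/2)+a/(2r^2).$$
Hence minimizers exist, and at them $\|u\|$, $r$, and $1/r$ are bounded locally uniformly in $H\in\Omega$.

*Uniqueness and regularity.* At a minimizer, $|u|<r$ on some closed ball $U\subset\partial H$. Otherwise, $u$ would be a constant with $|u|\ge r$. The derivative of $G_H$ in the direction of the constant function $1$ would then be $\int\{\gamma p_++(1-\gamma)p\}>0$ if $u\ge r$, and $\int\{\gamma p_+-(1-\gamma)wp\}<0$ if $u\le-r$.

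The second derivative of $\Psi(v)+w\Psi(-v)$ is at least $\min(1,w)$ almost everywhere on $(-1,1)$. Near the minimizer, the second derivative of $G_H$ along a line with direction $(\dot u,\dot r)$ is therefore at least
$$c\int_Up\,(\dot u-u\dot r/r)^2+3a\dot r^2/r^4\ge c'(\|\dot u\|^2+\dot r^2).$$
So the minimizer is unique, and hence continuous in $H$. Parametrize $\partial H$ by an orthonormal frame that depends smoothly on $\theta$. In these coordinates, the gradient of $G_H$ in $(u,r)$ is locally Lipschitz in $H$, by Assumption A2. The strong convexity just shown then makes the minimizer locally Lipschitz.

*Descent.* Because $\Psi'(0)=1$, the derivative of $G_H(\cdot,r)$ at $u=0$ in the direction $v$ is
$$\int_{\partial H}\{\gamma p_++(1-\gamma)(1-w)p\}v=dE(v),$$
for every $r$. If $dE=0$, convexity gives $V=0$. Otherwise, $V\ne0$, and with $r=r(H)$,
$$G_H(0,r)+dE(V)\le G_H(V,r)<G_H(0,r).$$
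This proves (a).

*Localization.* Let $H\in\mathcal K\subset\Omega$. Put $\hat\nu=(1-\gamma_n)\mathbb P_u(H)$, $\hat w=w_n(\hat\nu)$, and $\hat a=1-\hat\nu$. By (A.1), $\hat w\to w$ and $\hat a\to a$, uniformly on $\mathcal K$. For affine $f$, define
$$\ell=\psi(f)1_{H^c}+\psi(-f)1_H,\qquad \varphi=\psi(f)-1_H.$$
Multiplying (2.1) by $n_+/n$ and subtracting $\gamma_n\mathbb P_l(H)$ shows that Step 2 minimizes

$$R(f)=\gamma_n\mathbb P_l\varphi+(1-\gamma_n)\mathbb P_u(\ell1_{H^c}+\hat w\,\ell1_H)+\hat ah^3|b|^2/2. \tag{A.2}$$

On $H^c$, $\varphi=\ell$. On $H$, $-\ell\le\varphi\le0$, because $\varphi\ne0$ there only if $f>0$, in which case $\ell=1$. Hence $P_+\varphi\ge-P(\ell1_H)/\pi$. Also, each of $\varphi$, $\ell1_{H^c}$, and $\ell1_H$ has second moment at most $P\ell$ under $P$. The definition of $\Omega$ and (A.1) now yield
$$cP\ell-C\xi+ch^3|b|^2\le R(f)\le CP\ell+C\xi+h^3|b|^2.$$
By Lemma 2 and $\xi=o(h)$, we have $R(s_H/h)\le Ch$. So every minimizer satisfies $P\ell\le Ch$ and $|b|\le C/h$.

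Let $H'=\{f\le0\}$ for a minimizer $f$. Because $\ell=1$ on $H\triangle H'$, we have $b\ne0$, and Lemma 2 gives $|H'-H|\le Ch$. Because $\ell\ge1/2$ on $\{|f|\le1/2\}$, Lemma 2 also gives $|b|\ge c/h$. Thus every minimizer has the form

$$f_{u,r}=\frac{s_H-hu}{hr},\qquad \|u\|+r+1/r\le C. \tag{A.3}$$

For this function, $|b|^2=(1+h^2|\dot\theta|^2)/(hr)^2$, and $H'=H+hu+O(h^2\|u\|^2)$.

*Passage to the limit.* Let $\hat G(u,r)=R(f_{u,r})/h$. Let $\tilde G$ be the same expression with $P_+$ and $P$ in place of the empirical measures in (A.2), keeping $\hat w$ and $\hat a$. Substituting $x=z+hs\theta$, with $z\in\partial H$ and $u=u(z)$, gives

$$\begin{aligned}\tilde G(u,r)=\int_{\partial H}\int_{\mathbb R}\Big[&\gamma_np_+(x)\Big\{\psi\Big(\frac{s-u}r\Big)-1_{s\le0}\Big\}\\&+(1-\gamma_n)p(x)\Big\{\psi\Big(\frac{s-u}r\Big)1_{s>0}+\hat w\,\psi\Big(\frac{u-s}r\Big)1_{s\le0}\Big\}\Big]ds\,dz+\frac{\hat a(1+h^2|\dot\theta|^2)}{2r^2}.\end{aligned} \tag{A.4}$$

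The integrand vanishes for $|s|>|u(z)|+r$. By Assumption A2, replacing $x$ by $z$ therefore changes the integral by $O(h)$. The three integrals in $s$ then equal $u+r/2$, $r\Psi(u/r)$, and $r\Psi(-u/r)$. Hence $\tilde G\to G_H$, uniformly over $\mathcal K$ and (A.3).

On the same set, $P\ell\le Ch$, so (A.1) gives $|\hat G-\tilde G|\le C(\xi/h)^{1/2}\to0$. Enlarge $C$ so that (A.3) contains $(V(H),r(H))$ for all $H\in\mathcal K$. By compactness and uniqueness, every minimizer $(\hat u,\hat r)$ of $\hat G$ tends to $(V(H),r(H))$, uniformly on $\mathcal K$. This proves (b). Part (c) follows from Lemma 3(i) and continuous dependence on the initial point. ∎

**Proof of Theorem 2:** We have $W(Q)\le E\le W(Q)+\gamma$. Choose $q_-'\in(0,q_-)$ and $q_+'\in(q_+,q_{\max})$ such that
$$W(q_-')>\gamma+\max_{[q_-,q_+]}W,\qquad W(q_+')>\gamma+W(q_+).$$
The set $\mathcal K=\{q_-'\le Q\le q_+'\}$ is compact and lies in $\Omega$. Steps from $\mathcal K$ have size $O(h)$.

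Suppose that the iterates leave $\mathcal K$, and let $H_l$ be the last one before the first exit. If $Q(H_l)=q_-'+O(h)$, then $E(H_l)\ge E(H_0)+c$. If $Q(H_l)=q_+'+O(h)$, then some $k<l$ has $Q(H_k)=q_++O(h)$, and $E(H_l)\ge E(H_k)+c$. Both cases contradict Lemma 3(ii). So the iterates remain in $\mathcal K$, and Lemma 3(ii) and (iii) give the first two claims.

At a critical point, $dE(1)=0$, which reads
$$\frac1Q=2(1-\gamma)+\gamma\,\frac{\int_{\partial H}p_+}{\int_{\partial H}p}.$$
The last ratio lies in $[0,1/\pi]$, which gives (3.1). ∎

**Proof of Theorem 3:** Let $H^0=\{\eta\le\pi\}$. This is a half-space, because $P\eta=\pi$ and $g$ is strictly increasing. The default start minimizes $\mathbb P_l\psi(f)+\mathbb P_u\psi(-f)+h^3|b|^2/2$. Compare it with $s_{H^0}/h$, using (A.1), $\gamma>0$, $\psi(f)\ge1_{f\le0}$, and $\psi(-f)\ge1_{f>0}$. This gives
$$\int_{H_0\triangle H^0}|\eta/\pi-1|\,dP=(M-Q)(H_0)-(M-Q)(H^0)\le o(1).$$
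Because $P(\eta=\pi)=0$, it follows that $P(H_0\triangle H^0)\to0$. Lemma 2 then gives $H_0\to H^0$.

Let $\mathcal L=\{(\beta,t):t\in\mathbb R\}$. For $H\in\mathcal L$, the ratio $p_+/p$ is constant on $\partial H$. By Jensen's inequality, replacing $u$ by its $p$-weighted mean on $\partial H$ does not increase $G_H$. By uniqueness, $V(H)$ is a constant function for $H\in\mathcal L\cap\Omega$. That is, $V$ is tangent to $\mathcal L$. Along $\mathcal L$,

$$\frac{dE}{dQ}=\frac{\gamma g(t)}\pi+W'(Q). \tag{A.5}$$

For the balanced rule, (A.5) increases strictly from $-\infty$ to a limit that is at least $1-\gamma$. Its unique zero is the point $H^*$ given by (3.2). By the Neyman–Pearson lemma, the member of $\mathcal L$ with a given $Q$ is the unique minimizer of $M$ at that $Q$. Hence $H^*$ is the unique global minimizer of $E$.

By (3.1) and $\gamma<\pi(1-\gamma)$, we have $Q(H^*)<q_{\max}$. So the segment of $\mathcal L$ from $H^0$ to $H^*$ lies in $\Omega$. By Theorem 1(a), the solution from $H^0$ moves along this segment and converges to $H^*$. Lemma 3(i) and (iv) complete the proof. ∎

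**Proof of Theorem 4:** For (4.1), $(1-\gamma)w=1-\gamma+\gamma/(2\pi)$. Hence $W'=-\gamma/(2\pi)$, and both claims in (a) follow from the definitions.

On $\partial H_B$, we have $p_+=p/(2\pi)$. So, for any rule,
$$dE=\{\gamma/(2\pi)+(1-\gamma)(1-w)\}\,dQ$$
at $H_B$, which gives the equivalence in (b). For (4.1), the derivative (A.5) equals $\gamma\{g(t)-1/2\}/\pi$. It changes sign once, from negative to positive, at $H_B$. Because $\Omega=\mathcal H$, the proof of Theorem 3 applies with $H^*=H_B$. ∎

**Proof of Theorem 5:** Here $\Omega=\mathcal H$. Write $m=Q(H)-1/2$ and $\zeta=\delta+|m|$, and note that $\operatorname{grad}Q=1$.

*A finer expansion of one step.* We claim that, along any sequence with $n\to\infty$ and $m\to0$,

$$\hat u=-(2D)^{-1/3}\{4m-2\gamma_n+\delta\operatorname{grad}F\}+o(\zeta). \tag{A.6}$$

On $\mathcal B$, we have $V=0$ and $G_H(0,r)=Dr+1/(4r^2)$, so that $r(H)=(2D)^{-1/3}$. By the proof of Theorem 1, $\hat u\to0$ and $\hat r=(2D)^{-1/3}+o(1)$. Fix $r=\hat r$, so that $\hat u$ minimizes $\hat G(\cdot,r)$. By (A.1) and $\xi^{1/2}=o(\delta)$,
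$$1-\hat w=4m-2\gamma_n+o(\zeta).$$

Differentiate (A.4) in $u$, in a direction $v$ with $\|v\|=1$. The result is $\int_{\partial H}\Gamma v+O(h^2\|u\|)$, where
$$\Gamma(z)=\frac{\gamma_n}r\int_u^{u+r}p_+(x)\,ds+\frac{1-\gamma_n}r\Big\{\int_{(u,u+r)\cap(0,\infty)}p(x)\,ds-\hat w\int_{(u-r,u)\cap(-\infty,0)}p(x)\,ds\Big\}.$$

Let $\|u\|$ be small. Where $|u(z)|<r$, the last two intervals have lengths $r-\max(-u,0)$ and $r-\max(u,0)$. The integrals of $s$ over them are $r^2/2+O(|u(z)|)$ and $-r^2/2+O(|u(z)|)$. Taylor's formula at $z$ gives
$$\Gamma=\gamma_np_++p\,(1-\hat w+u/r)+hr\,\theta^T\nabla p,$$
up to an error of $\zeta(\zeta+\|u\|)$ times a rapidly decaying function of $z$. Where $|u(z)|\ge r$, we have $|z|\ge c/\|u\|$. By Assumption A2, this region contributes $O(\|u\|^2)$ to the integrals of both sides against $v$. Therefore, by (2.2), the derivative of $\tilde G(\cdot,r)$ in the direction $v$ is

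$$r^{-1}\langle u-u^\circ,v\rangle_H+o(\zeta+\|u\|)\qquad\text{as }u\to0, \tag{A.7}$$

where
$$u^\circ=-r\{4m-2\gamma_n+\gamma_n\operatorname{grad}M+hr\operatorname{grad}D\}=O(\zeta).$$
Put $\Delta=\|\hat u-u^\circ\|$. Integrating (A.7) along the segment from $u^\circ$ to $\hat u$ gives
$$\tilde G(\hat u,r)-\tilde G(u^\circ,r)\ge c\Delta^2-o(\zeta+\Delta)\Delta.$$

For real numbers $u$ and $u'$,
$$\int\{\psi((s-u)/r)-\psi((s-u')/r)\}^2ds\le(u-u')^2/r.$$
Hence $P\{\psi(\pm f_{\hat u,r})-\psi(\pm f_{u^\circ,r})\}^2\le Ch\Delta^2$. Because $\hat G(\hat u,r)\le\hat G(u^\circ,r)$, the bound (A.1) gives
$$\tilde G(\hat u,r)-\tilde G(u^\circ,r)\le C\{(\xi/h)^{1/2}\Delta+\xi/h\}.$$
By hypothesis, $\xi/h=o(\delta^2)$. The two bounds together force $\Delta=o(\zeta)$. Finally,
$$\operatorname{grad}(3\cdot2^{-4/3}D^{2/3})=(2D)^{-1/3}\operatorname{grad}D,$$
so $u^\circ$ equals the right side of (A.6). This proves the claim.

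*Approach to the bisectors.* The expansion (A.6) holds along every sequence with $m\to0$. Its remainder is therefore at most an arbitrarily small multiple of $\zeta$, once $|m|$ is small and $n$ is large. Because $dQ(1)=D$ is bounded below near $\mathcal B$, there are constants $m_0,c_3>0$ such that, for large $n$ and $|m_k|\le m_0$,

$$|m_{k+1}|\le(1-c_3h)|m_k|+Ch\delta,\qquad |H_{k+1}-H_k|\le Ch(|m_k|+\delta), \tag{A.8}$$

where $m_k=Q(H_k)-1/2$ for $k\ge1$.

Since $\gamma=0$, the Jensen argument in the proof of Theorem 3 shows that $V(H)$ is a constant function for every $H$. The flow of $V$ therefore keeps $\theta$ fixed. By Theorem 1(a), it takes $Q$ monotonically to $1/2$, uniformly over the starts in Assumption A4. Fix $\varepsilon\in(0,m_0)$. By Lemma 3(i), there is $k'=O(1/h)$ with $|m_{k'}|\le\varepsilon$ and $\theta_{k'}=\theta_0+o(1)$. By (A.8),
$$|m_k|\le\varepsilon(1-c_3h)^{k-k'}+C\delta\qquad(k\ge k').$$
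Take $k_n=\lceil2\log(1/\delta)/(c_3h)\rceil$. Then $|m_k|\le C\delta$ for all $k\ge k_n$. Summing the second bound in (A.8) gives
$$|\theta_{k_n}-\theta_{k'}|\le C\varepsilon+C\delta\log(1/\delta).$$
Because $\varepsilon$ is arbitrary, (a) follows.

*Motion along the bisectors.* For $k\ge k_n$, let $B_k$ be the bisector with normal $\theta_k$. Then $|H_k-B_k|=O(\delta)$. Constant functions have no $\dot\theta$-component, and $\operatorname{grad}F-\operatorname{grad}_{\mathcal B}F$ is a multiple of $\operatorname{grad}Q=1$. Moreover, $\mathcal B$ is a smooth graph over the sphere, because $\partial Q/\partial t=D>0$. Hence (A.6) gives
$$B_{k+1}=B_k-h\delta\,\{(2D)^{-1/3}\operatorname{grad}_{\mathcal B}F\}(B_k)+o(h\delta),$$
uniformly in $k\ge k_n$. Apply Lemma 3 on the compact manifold $\mathcal B$, with $\alpha=h\delta$. Because $k_nh\delta\to0$, this proves (b) and (c). ∎
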